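\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,a4wide}

\newtheorem{theo}{Theorem}[section]
\newtheorem{coro}[theo]{Corollary}
\newtheorem{lemm}[theo]{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\e}{\varepsilon}
\newcommand{\lb}{\lambda}
\newcommand{\wdt}{\widetilde}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[Restricted invertibility with bounded norm]
{Restricted invertibility with a bounded largest singular value, at no loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X$ be a real matrix with nonzero columns and stable rank $d$. We prove that, for every $\e\in(0,1)$, at least $\e^2d$ of its normalized columns form a matrix whose singular values all lie in $[1-\e,C_0]$, where $C_0$ is an absolute constant. The size and the lower bound are those of the one-sided theorem of Spielman and Srivastava, and the factor $\e^2$ cannot be increased. This gives the exact worst-case proportion in the well conditioned column selection problem for every interval $[\alpha,\beta]$ with $0<\alpha<1$ and $\beta\ge C_0$. It also shows that $(1-\delta)d$ columns can be selected with condition number $O(1/\delta)$, which is optimal. The constant $C_0$ is large and the proof gives existence only. For the narrow interval $[1-\e,1+\e]$, where the exact answer remains open, we give a deterministic greedy rule that selects $\lfloor(2/e-O(\e))\e^2d\rfloor$ columns.
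\end{abstract}

\maketitle

{\bf keywords:} Column subset selection, restricted invertibility, condition number, Kadison--Singer problem.

\section{Introduction}

Let $X\in\R^{n\times p}$ have nonzero columns $X_1,\dots,X_p$, and let $\wdt X$ be the matrix with columns $x_i=X_i/\|X_i\|_2$. We write $\|\cdot\|$ and $\|\cdot\|_{HS}$ for the operator and Hilbert--Schmidt norms, and $\preceq$ for the positive semidefinite order. Multiples of the identity are often written as scalars. Put
\[
d=\frac{\|X\|_{HS}^2}{\|X\|^2},\qquad \pi_i=\frac{\|X_i\|_2^2}{\|X\|^2},
\qquad\text{so that}\qquad
\sum_i\pi_i=d,\qquad \sum_i\pi_ix_ix_i^\top\preceq I .
\]
The number $d$ is the stable rank; for unit columns it equals $p/\|X\|^2$. For $T\subset\{1,\dots,p\}$, the matrix $\wdt X_T$ consists of the columns indexed by $T$. Its $|T|$ singular values range from $s_{\min}(\wdt X_T)$ to $s_{\max}(\wdt X_T)$.

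Chr\'etien and Darses \cite{CD} study how many columns can be kept when all the singular values are required to lie in a given interval. For $0<\alpha<1<\beta$, let $m(\alpha,\beta)$ be the largest number such that every real matrix $X$ as above, of any size, admits a set $T$ with
\[
|T|\ge m(\alpha,\beta)\,d,\qquad \alpha\le s_{\min}(\wdt X_T)\le s_{\max}(\wdt X_T)\le\beta .
\]
We compute $m(\alpha,\beta)$ for all $\alpha$ as soon as $\beta$ exceeds an absolute constant. The proof rests on two facts about a random sample of columns.
\begin{enumerate}
\item The sample can be repaired so that its spectrum has no outliers. The cost is controlled by the fourth moment of the inner products between columns.
\item A small change in the sampling probabilities produces a gain, which is proportional to the same fourth moment.
\end{enumerate}
If we oversample by a large enough constant factor, the gain exceeds the cost.

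\subsection{Historical background}

Bourgain and Tzafriri \cite{BT} proved that a square matrix with unit columns has $cd$ columns whose smallest singular value is at least $c$. Tropp \cite{Tropp} gave a randomized algorithm that finds $cd$ columns with bounded condition number. Vershynin \cite{V} showed that the proportion can be taken arbitrarily close to one, with bounds on $s_{\min}$ and $s_{\max}$ that depend on it. For the smallest singular value alone, the sharp dependence is due to Spielman and Srivastava.

\begin{theo}[\cite{SS}]\label{thSS}
If $X$ has unit columns and $\e\in(0,1)$, there is $T$ with $|T|\ge\lfloor\e^2d\rfloor$ and $s_{\min}(X_T)\ge1-\e$.
\end{theo}

See \cite{MSS3,NY,Rav} for one-sided refinements. The best two-sided estimate that we know of in the whole range of $\e$ is Youssef's.

\begin{theo}[\cite{Y}]\label{thY}
For $\e\in(0,1)$ there is $T$ with $|T|\ge\lfloor\e^2d\rfloor$ and
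\[
\frac{1-\e}{1+\e}\le s_{\min}(\wdt X_T)\le s_{\max}(\wdt X_T)\le\frac{1+\e}{1-\e}.
\]
\end{theo}

Here the lower bound is weaker than in Theorem \ref{thSS}, and the upper bound diverges as $\e\to1$. Another approach uses the solution of the Kadison--Singer problem \cite{MSS2} to pass first to a submatrix of bounded norm, as in \cite{FY}, and then applies Theorem \ref{thSS}. For a fixed bound on the norm, this gives up a fixed proportion of the stable rank. Plain random sampling does not work either; see \cite{HRT} for matrices in which well invertible subsets are rare.

\subsection{Our contribution}

Our main result says that a bound on the norm can be added to Theorem \ref{thSS} without any loss.

\begin{theo}\label{main}
There are absolute constants $C_0,c>0$ with the following property. For every real matrix $X$ with nonzero columns and every $\e\in(0,1)$, there is $T\subset\{1,\dots,p\}$ such that
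\[
|T|\ge\e^2d\qquad\text{and}\qquad 1-\e\le s_{\min}(\wdt X_T)\le s_{\max}(\wdt X_T)\le C_0 .
\]
More precisely, one can ensure that
\begin{equation}\label{bonus}
|T|\ge\e^2d+c\,\e^2(1-\e)\sum_{i,j}\pi_i\pi_j\ip{x_i}{x_j}^4 .
\end{equation}
\end{theo}

Gaussian matrices show that $m(\alpha,\beta)\le\min(1-\alpha,\beta-1)^2$; see Section \ref{secex}. This yields the following.

\begin{coro}\label{cor}
For all $\alpha\in(0,1)$ and $\beta\ge C_0$, we have $m(\alpha,\beta)=(1-\alpha)^2$. Moreover, for $\delta\in(0,1)$, one can always select at least $(1-\delta)d$ normalized columns with condition number at most $2C_0/\delta$, and no bound smaller than $1/\delta$ holds for all $X$.
\end{coro}

For comparison, Theorem \ref{thY} gives a condition number of order $\delta^{-2}$. We make no attempt to optimize $C_0$, and we claim no efficient algorithm for Theorem \ref{main}.

We have not determined $m(1-\e,1+\e)$. For this interval we prove the following bound, with a greedy rule of the kind used in \cite{CD} but a different potential.

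\begin{theo}\label{greedy}
Let $\eta\in(0,1]$, and let $R$ be a positive integer with
\[
R\le\frac{\eta^2d}{2e(1+\eta)} .
\]
The deterministic greedy rule of Section \ref{secgreedy} selects a set $T$ of $R$ columns with $\|\wdt X_T^\top\wdt X_T-I\|<\eta$.
\end{theo}

Taking $\eta=2\e-\e^2$ gives $\lfloor(2/e-O(\e))\e^2d\rfloor$ columns with singular values in $[1-\e,1+\e]$. As $\e\to0$, Theorem \ref{thY} gives the constant $1/4$ in place of $2/e$, and no constant larger than $1$ is possible.

\section{Proof of Theorem \ref{main}}

Put $\delta=1-\e$. Throughout this section $K$ is a sufficiently large power of two, which will be fixed at the end as an absolute constant. The letters $C,c$ denote positive absolute constants that \emph{do not depend on $K$}.

\subsection{Counting the columns that can be extracted}

We begin with a one-sided criterion. Bounds of this kind are known from interlacing families \cite{MSS3,Rav}; we give a direct proof.

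\begin{lemm}\label{crit}
Let $v_1,\dots,v_N\in\R^n$, $V=\sum_jv_jv_j^\top$ and $l,z>0$. There is $J\subset\{1,\dots,N\}$ such that all eigenvalues of the Gram matrix of $(v_j)_{j\in J}$ exceed $l$ and
\[
|J|\ge\Big(1+\frac lz\Big)\tr V(V+z)^{-1}-\frac{lN}z .
\]
\end{lemm}

\begin{proof}
Let $G$ be the full Gram matrix and $H=(G-l)/(l+z)$. Then $I+H\succ0$, and the right-hand side equals $\phi(H):=\tr(I-(I+H)^{-1})$. We show by induction on $N$ that every symmetric $H$ with $I+H\succ0$ has a positive definite principal submatrix, possibly empty, of order at least $\phi(H)$. Write
\[
(I+H)^{-1}=\begin{pmatrix}1-t&b^\top\\ b&B\end{pmatrix},\qquad t<1 .
\]
Let $H'$ be $H$ without its first row and column. Then $(I+H')^{-1}=B-bb^\top/(1-t)$, so that
\[
\phi(H')=\phi(H)-t+\|b\|_2^2/(1-t).
\]
If $\|b\|_2^2\ge t(1-t)$, we apply the induction hypothesis to $H'$.

Otherwise $t>0$, and $I+H-e_1e_1^\top\succ0$. In particular $H_{11}>0$. By the Sherman--Morrison formula, the Schur complement $H''$ of $H_{11}$ in $H$ satisfies $(I+H'')^{-1}=B+bb^\top/t$. Hence
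\[
1+\phi(H'')=\phi(H)+1-t-\|b\|_2^2/t>\phi(H).
\]
We apply the induction hypothesis to $H''$ and add the index $1$.
\end{proof}

It therefore suffices to find a multiset of columns of bounded norm for which Lemma \ref{crit}, with $l=\delta^2$, gives at least $\e^2d$.

\subsection{Rescaling the columns}

Let $\nu_i=\e\pi_i$. We cap the leverage scores by shortening some columns, as in \cite{CLM}. For $s\in[0,1]^p$ put
\[
\Gamma=\Big(I+\delta^{-1}\sum_i\nu_is_ix_ix_i^\top\Big)^{-1},\qquad\text{so that}\qquad \delta I\preceq\Gamma\preceq I .
\]
By Brouwer's theorem, we can choose $s$ with $s_i=\min(1,2\delta/x_i^\top\Gamma x_i)$ for all $i$. Define
\[
y_i=\sqrt{s_i/\delta}\;\Gamma^{1/2}x_i,\qquad
\Sigma=\sum_i\nu_iy_iy_i^\top=I-\Gamma,\qquad \Pi=\Gamma-\delta I .
\]
Then $1\le\|y_i\|_2^2\le2$, and $\|y_i\|_2^2=2$ whenever $s_i<1$. All our errors will be measured by the two quantities
\[
\gamma=\sum_i\nu_i(\|y_i\|_2^2-1),\qquad \Lambda=\sum_{i,j}\nu_i\nu_j\ip{y_i}{y_j}^4 .
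\]
If $s_i=1$, then $y_i^\top\Pi y_i\le x_i^\top\Pi x_i/\delta=\|y_i\|_2^2-1$. If $s_i<1$, then $y_i^\top\Pi y_i\le2=2(\|y_i\|_2^2-1)$. Thus
\begin{equation}\label{PiSigma}
\tr\Pi\Sigma\le2\gamma .
\end{equation}

For real vectors $v_i$, weights $\mu_i\ge0$ and any complex matrix $R$, we have
\begin{equation}\label{four}
\sum_{i,j}\mu_i\mu_j|v_i^\top Rv_j|^4\le\|R\|^4\sum_{i,j}\mu_i\mu_j\ip{v_i}{v_j}^4 .
\end{equation}
Indeed, with $\Theta=\sum_i\mu_i(v_i\otimes v_i)(v_i\otimes v_i)^\top$ and $U=R\otimes R$, this reads $\tr(\Theta U\Theta U^*)\le\|U\|^2\|\Theta\|_{HS}^2$.

Apply \eqref{four} to the $y_i$ with $s_i=1$ and to $R=\delta\Gamma^{-1}$. The other indices have total $\nu$-mass at most $\gamma$, and $\sum_j\nu_j\ip{x_i}{x_j}^4\le1$ for each $i$. Hence
\begin{equation}\label{Lx}
\sum_{i,j}\nu_i\nu_j\ip{x_i}{x_j}^4\le\Lambda+2\gamma .
\end{equation}

Set $c_0=10^{-5}$ and $g(t)=t/(1+t)$. Fix once and for all a real function $f\in C_c^\infty(\R)$ that equals $g$ on $[-1+c_0,40]$. Let $\lb_i=(K+\|y_i\|_2^2)\nu_i$. For a multiset $S$ of indices, with sums and $|S|$ counting multiplicities, put
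\[
M_S=\frac1K\sum_{i\in S}y_iy_i^\top-\Sigma,\qquad
F(S)=\Big(1+\frac\delta K\Big)\tr f(M_S)-\frac1K\Big(|S|-\sum_i\lb_i\Big).
\]

\begin{lemm}\label{reduce}
If the spectrum of $M_S$ lies in $[-1+c_0,40]$, then $S$ contains a set $T$ of distinct indices with $\wdt X_T^\top\wdt X_T\succeq\delta^2I$ and
\[
|T|\ge\Phi(S):=\e^2d+\gamma+\delta F(S)+\Big(1+\frac\delta K\Big)\tr\Pi g(M_S).
\]
\end{lemm}

\begin{proof}
Apply Lemma \ref{crit} to the vectors $\sqrt{s_i}\,x_i$, $i\in S$, with $l=\delta^2$ and $z=\delta K$. The selected vectors are linearly independent, so their indices are distinct. Since $s_i\le1$, the Gram matrix of the corresponding $x_i$ is also at least $\delta^2I$.

We have $z(V+z)^{-1}=\Gamma^{1/2}(I+M_S)^{-1}\Gamma^{1/2}$. The bound of Lemma \ref{crit} is therefore
\[
\Big(1+\frac\delta K\Big)\big(\tr\Sigma+\tr\Gamma g(M_S)\big)-\frac{\delta|S|}K .
\]
This equals $\Phi(S)$, because $\Gamma=\delta I+\Pi$, $\tr\Sigma=\e d+\gamma$ and $\sum_i\lb_i=K\e d+\tr\Sigma$.
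\end{proof}

\subsection{Controlling the bulk of the spectrum}

A \emph{Poisson sample} with intensities $\mu_i$ is a multiset $S$ whose multiplicities $N_i$ are independent Poisson variables with means $\mu_i$. Write $D_i\phi(S)=\phi(S+i)-\phi(S)$. For $\phi$ of at most linear growth, we use the following standard facts \cite{LP}:
\begin{gather}
\E[N_i\phi(S)]=\mu_i\,\E\phi(S+i),\qquad \partial_{\mu_i}\E\phi=\E D_i\phi,\label{mecke}\\
\sum_i\mu_i|\E D_i\phi|^2\le\Var\phi\le\sum_i\mu_i\E|D_i\phi|^2.\label{poinc}
\end{gather}

For nonreal $z$, write $\eta=|\im z|$. By the Helffer--Sj\"ostrand formula \cite[\S2.2]{D}, for every $\varphi\in C_c^\infty(\R)$ there is a compactly supported function $\kappa$ on $\mathbb C$ such that
\begin{equation}\label{HS}
\varphi'(t)=\int\frac{\kappa(z)}{t-z}\,d^2z,\qquad|\kappa(z)|\le C_\varphi\eta^{10}.
\end{equation}

Let $M$ be real symmetric, $R=(M-z)^{-1}$ and $\|v\|_2^2\le3$. By the Cauchy--Schwarz inequality, $\xi=v^\top Rv$ lies in the disc $\mathcal D_z=\{\xi:|\xi|^2\le3\im\xi/\im z\}$. Nonzero points of this disc satisfy $|\im(1/\xi)|\ge\eta/3$. Hence, for $s\in[0,1]$,
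\begin{equation}\label{rank1}
\Big(M+\frac sKvv^\top-z\Big)^{-1}v=\frac{Rv}{1+s\xi/K},\qquad
\Big|\frac1{1+s\xi/K}-1\Big|\le\frac3{K\eta},
\end{equation}
and the inequality holds for every $\xi\in\mathcal D_z$.

The next lemma compares a Poisson sample with its free analogue. The idea of interpolating towards a tensorized model comes from \cite{BBvH}. We need an error that is linear in the fourth moment and has no term involving the dimension.

\begin{lemm}\label{bulk}
Let $v_i\in\R^k$ and $\mu_i\ge0$ be finite families with $\|v_i\|_2^2\le3$ and $\Sigma_v:=\sum_i\mu_iv_iv_i^\top\preceq4I$. Put $\Lambda_v=\sum_{i,j}\mu_i\mu_j\ip{v_i}{v_j}^4$. Let $S$ be a Poisson sample with intensities $\omega_i=(K+\|v_i\|_2^2)\mu_i$, and let $M=K^{-1}\sum_{i\in S}v_iv_i^\top-\Sigma_v$.

There is a positive measure $\tau$ of mass $k$ on $[-1/8,1/8]$, with $\int g\,d\tau=0$, such that
\begin{equation}\label{compare}
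\Big|\E\tr\varphi(M)-\int\varphi\,d\tau\Big|\le C_\varphi K^{-2}\Lambda_v\qquad\text{for all }\varphi\in C_c^\infty(\R),
\end{equation}
where $C_\varphi$ depends only on $\varphi$. In particular, the expected number of eigenvalues of $M$ outside $[-1/4,1/4]$ is at most $CK^{-2}\Lambda_v$.
\end{lemm}

\begin{proof}
\emph{Interpolation.} Fix an integer $m$, and define two intensity measures on labelled vectors $w\in\R^k\otimes\R^m$. The measure $\omega^0$ gives mass $\omega_i$ to each $v_i\otimes e_a$, $1\le a\le m$. The measure $\omega^1$ gives mass $m2^{-m}\omega_i$ to each $v_i\otimes u$, $u\in\{\pm m^{-1/2}\}^m$. For independent uniform $u,u'$ we have $\E\ip u{u'}^4\le3/m^2$. So the sum of $\ip w{w'}^4$ is at most $CK^2\Lambda_v$ with respect to $\omega^1\otimes\omega^1$, and at most $CmK^2\Lambda_v$ with respect to $(\omega^0+\omega^1)^{\otimes2}$.

For $\theta\in[0,1]$, take a Poisson sample with intensity $\omega^\theta=(1-\theta)\omega^0+\theta\omega^1$. Put
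\[
M^\theta=\frac1K\sum ww^\top-\Sigma_v\otimes I,\qquad R=(M^\theta-z)^{-1},\qquad\xi_w=w^\top Rw ,
\]
where the sum runs over the sample. The law of $M^\theta$ is invariant under signed permutations of the coordinates of $\R^m$. Hence $\E R=G^\theta_m(z)\otimes I$ for some $k\times k$ matrix $G_m^\theta(z)$. In particular $\E\xi_w=v_i^\top G_m^\theta v_i$ for every $w$ with first factor $v_i$. By \eqref{poinc} and \eqref{rank1},
\begin{equation}\label{varxi}
\Var\xi_w\le K^{-2}(1+3/\eta)^2\sum_{w'}\omega^\theta_{w'}\,\E|w^\top Rw'|^4 .
\end{equation}
Integrating $\partial_s\tr\varphi(M^\theta+sww^\top/K)$ over $[0,1]$ and using \eqref{HS}, we get
\[
D_w\tr\varphi(M^\theta)=\int\kappa(z)\log(1+\xi_w/K)\,d^2z .
\]
Since $\mathcal D_z$ is convex, Taylor's formula and \eqref{rank1} give
\[
\big|\E\log(1+\xi_w/K)-\log(1+\E\xi_w/K)\big|\le K^{-2}(1+3/\eta)^2\Var\xi_w .
\]
By \eqref{mecke},
\[
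\partial_\theta\E\tr\varphi(M^\theta)=\sum_w(\omega^1_w-\omega^0_w)\,\E D_w\tr\varphi(M^\theta).
\]
The terms $\log(1+\E\xi_w/K)$ cancel in this sum, because both measures give mass $m\omega_i$ to the vectors with first factor $v_i$. By \eqref{varxi} and \eqref{four}, what remains is at most $C_\varphi mK^{-2}\Lambda_v$ in absolute value.

The matrix $M^0$ is a direct sum of $m$ copies of $M$ in distribution. So \eqref{compare} holds with $\tau$ replaced by the measure $\tau_m$ defined by $\int\varphi\,d\tau_m=m^{-1}\E\tr\varphi(M^1)$.

\emph{The limit $m\to\infty$.} Take $\theta=1$ and $\im z>1$, and write $G_m=G_m^1(z)$, so that $\|G_m\|\le1$. From $R(M^1-z)=I$, \eqref{mecke} and \eqref{rank1}, we obtain
\[
I=\sum_w\omega^1_w\,\E\frac{Rww^\top}{K+\xi_w}-G_m(\Sigma_v+z)\otimes I .
\]
By \eqref{varxi} and \eqref{four}, $\sum_w\omega_w^1\Var\xi_w$ stays bounded as $m\to\infty$, while $\omega^1$ has mass $O(m)$. Replacing each $\xi_w$ by its mean thus changes the sum by $O(\sqrt m)$ in trace norm. Taking the normalized partial trace over $\R^m$ gives
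\[
G_m\big(\mathcal R(G_m)-z\big)\longrightarrow I,\qquad\text{where}\qquad
\mathcal R(G)=\sum_i\mu_i\frac{v_i^\top(I-G)v_i}{K+v_i^\top Gv_i}\,v_iv_i^\top .
\]

On the ball $\|G\|\le16$, both the norm and the Lipschitz constant of $\mathcal R$ are at most $C/K$. So for large $K$ and all $|z|>1/8$, the map $G\mapsto(\mathcal R(G)-z)^{-1}$ is a contraction of this ball. Its fixed point $G(z)$ is analytic in $z$, is real for real $z$, and satisfies $zG(z)\to-I$ at infinity. Also $G(-1)=I$, since $\mathcal R(I)=0$.

By uniqueness, $G_m\to G(z)$ for $\im z>1$. Hence $\tau_m$ converges weakly to a measure $\tau$ of mass $k$ with Stieltjes transform $\tr G(z)$. By Stieltjes inversion, $\tau$ is supported in $[-1/8,1/8]$. Moreover $\int(1+t)^{-1}d\tau=\tr G(-1)=k$, that is, $\int g\,d\tau=0$.

For the last assertion, take $0\le\varphi\le1$ equal to $1$ on $[-1/8,1/8]$ and supported in $[-1/4,1/4]$. The number of eigenvalues in question is at most $k-\tr\varphi(M)$.
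\end{proof}

\subsection{Choice of the random sample}

For a Poisson sample with intensities $\lb_i$, Lemma \ref{bulk} gives $\E F\ge-C\Lambda/K^2$. We now gain a term of order $\Lambda/K$ by letting the second half of the sample react to the first.

\begin{lemm}\label{gain}
Let $S_1$ be a Poisson sample with intensities $\lb_i/2$. There are functions $h_i$ of $S_1$, with $|h_i|\le c_0$, that have the following property. If, given $S_1$, the multiset $S_2$ is a Poisson sample with intensities $(1+h_i)\lb_i/2$, then
\[
\E F(S_1+S_2)\ge c\Lambda/K .
\]
\end{lemm}

\begin{proof}
Use \eqref{HS} with $\varphi=f$. Let $R_{s,t}$ be the resolvent of $M_S+(sy_iy_i^\top+ty_jy_j^\top)/K$ at $z$, and let $R=R_{0,0}$. Then
\[
D_iD_jF(S)=-\frac{1+\delta/K}{K^2}\int_0^1\!\!\int_0^1\!\!\int\kappa(z)\,(y_i^\top R_{s,t}y_j)^2\,d^2z\,ds\,dt .
\]
Two applications of \eqref{rank1} give
\begin{equation}\label{Rst}
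\big|(y_i^\top R_{s,t}y_j)^2-(y_i^\top Ry_j)^2\big|\le CK^{-1}(1+1/\eta)^4\,|y_i^\top Ry_j|^2 .
\end{equation}
The function $f$ is Lipschitz, and $\sum_j\nu_j|y_i^\top Ry_j|^2\le2/\eta^2$. So for all $S$ and $i$,
\begin{equation}\label{DF}
|D_iF|\le C/K,\qquad\sum_j\nu_j|D_iD_jF|\le C/K^2 .
\end{equation}

Now let $S$ be a Poisson sample with intensities $\lb_i$. The operator $B=\int\kappa(z)\,R\otimes R\,d^2z$ is symmetric. Its eigenvalues are the divided differences $-(f'(a)-f'(b))/(a-b)$, where $a,b$ run over the eigenvalues of $M_S$. These numbers are bounded, and they are at least $1/2$ when $|a|,|b|\le1/2$. Therefore
\[
B\succeq\tfrac12I-C\,(M_S^2\otimes I+I\otimes M_S^2).
\]
Also
\[
\E M_S^2=K^{-2}\sum_i\lb_i\|y_i\|_2^2\,y_iy_i^\top+K^{-2}\Big(\sum_i\nu_i\|y_i\|_2^2\,y_iy_i^\top\Big)^2\preceq\frac CK I,
\]
so $\E B\succeq I/4$ for large $K$. With $\Theta=\sum_i\nu_i(y_i\otimes y_i)(y_i\otimes y_i)^\top$, it follows that
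\[
\sum_{i,j}\nu_i\nu_j\ip{y_i}{y_j}^2\,\E\int\kappa(z)(y_i^\top Ry_j)^2\,d^2z=\tr\big(\Theta\,(\E B)\,\Theta\big)\ge\Lambda/4 .
\]
By \eqref{Rst}, \eqref{four} and the Cauchy--Schwarz inequality, replacing $R$ by $R_{s,t}$ changes the left-hand side by at most $C\Lambda/K$. Hence
\[
-\sum_{i,j}\nu_i\nu_j\ip{y_i}{y_j}^2\,\E D_iD_jF\ge\frac{\Lambda}{8K^2},
\]
and the Cauchy--Schwarz inequality gives
\begin{equation}\label{chaos}
\sum_{i,j}\nu_i\nu_j(\E D_iD_jF)^2\ge\frac{\Lambda}{64K^4}.
\end{equation}

Write this Poisson sample as $S=S_1+S_1'$, where $S_1'$ is an independent copy of $S_1$. Put $b_i=\E[D_iF(S)\mid S_1]$ and $h_i=\theta Kb_i$, where $\theta>0$ is a small absolute constant. By \eqref{DF}, we can ensure that $|h_i|\le c_0$.

Given $S_1$, let $\Psi(s)$ be the expectation of $F$ when the second half has intensities $(1+sh_i)\lb_i/2$, for $s\in[0,1]$. By \eqref{mecke}, \eqref{DF} and the inequality $2|h_ih_j|\le h_i^2+h_j^2$,
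\[
\Psi'(0)=\frac12\sum_i\lb_ih_ib_i\ge\frac{\theta K^2}2\sum_i\nu_ib_i^2,\qquad
|\Psi''(s)|\le C\sum_i\nu_ih_i^2=C\theta^2K^2\sum_i\nu_ib_i^2 .
\]
For small $\theta$ we get $\Psi(1)\ge\Psi(0)+cK^2\sum_i\nu_ib_i^2$. The first inequality in \eqref{poinc} gives
\[
\E b_i^2\ge\frac K2\sum_j\nu_j(\E D_iD_jF)^2 .
\]
Together with \eqref{chaos} and Lemma \ref{bulk}, this yields $\E\Psi(1)\ge-C\Lambda/K^2+c\Lambda/K$. The claim follows for large $K$.
\end{proof}

\subsection{Controlling the extreme eigenvalues}

From now on $S=S_1+S_2$ is the sample of Lemma \ref{gain}. We let it arrive during the time interval $[0,1]$. The index $i$ arrives at rate $\lb_i(t)=\lb_i$ for $t\le1/2$, and at rate $\lb_i(t)=(1+h_i)\lb_i$ afterwards. Thus
\[
K\nu_i/2\le\lb_i(t)\le2K\nu_i .
\]
To control the $x_i$ and the $y_i$ together, put $q_i=y_i\oplus x_i\in\R^{2n}$. Using \eqref{Lx}, we have
\begin{equation}\label{qprop}
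\|q_i\|_2^2\le3,\qquad\sum_i\nu_iq_iq_i^\top\preceq2I,\qquad\sum_{i,j}\nu_i\nu_j\ip{q_i}{q_j}^4\le16(\Lambda+\gamma).
\end{equation}

Every index is initially \emph{open}. It is \emph{closed}, permanently, as soon as one of the two rules below applies to it. An arrival is accepted if its index is open just before it, and rejected otherwise. In place of its rejected arrivals, a closed index accumulates their mean. So we define
\begin{gather*}
a_i(t)=\frac1K\int_0^t\mathbf 1_{\{i\text{ is closed at time }s\}}\,\lb_i(s)\,ds,\\
V_t=\frac1K\sum_{\rm acc}q_iq_i^\top,\qquad
W_t=\frac1K\sum_{\rm acc}y_iy_i^\top+\sum_ia_i(t)\,y_iy_i^\top,
\end{gather*}
where $\sum_{\rm acc}$ runs over the arrivals accepted up to time $t$. Both rules use the barriers of \cite{BSS}, in a random form as in \cite{SV}. We apply them only on subspaces whose expected dimension is bounded by Lemma \ref{bulk}.

\smallskip
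\noindent\emph{Upper rule.} Start from $V_0'=V_0''=0$, and let $P_t$ be the spectral projection of $V'_t$ for $(6,\infty)$. When $i$ is accepted at time $t$, split $q_i=q'+q''$ with $q''=P_{t-}q_i$. Add $q'q'^\top/K$ to $V'$ and $q''q''^\top/K$ to $V''$. Put
\[
Z_t^+=P_t(1+8t-V_t'')^{-1},
\]
and close $i$ as soon as $q_i^\top Z^+_tq_i\ge K/2$.

\smallskip
\noindent\emph{Lower rule} (for $t\ge1/2$). Let $Q$ be the spectral projection of $\Gamma+W_{1/2}$ for $[0,1/8)$. Let $Z_t^-$ be the inverse of
\begin{equation}\label{lowbar}
\Big(\frac1{20}-\frac{t-1/2}5\Big)Q+Q(W_t-W_{1/2})Q
\end{equation}
on the range of $Q$, extended by zero. Close $i$ as soon as $y_i^\top Z_t^-y_i\ge K$.

\begin{lemm}\label{repair}
Almost surely the process is defined on all of $[0,1]$, and
\[
\|V_1\|\le32,\qquad\Gamma+W_1\succeq2c_0I .
\]
Moreover,
\[
\Delta:=\E\sum_ia_i(1)\,y_i^\top\Gamma y_i\le C\delta\Lambda/K^3+C\gamma/K .
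\]
\end{lemm}

\begin{proof}
\emph{The upper rule.} Each update of $V'$ is supported on the kernel of $P_{t-}$, where $V'_{t-}\preceq6I$. So $P_t$ is increasing and $\|V_t'\|\le7$. The matrix $V''_t$ is supported on the range of $P_t$.

An accepted arrival satisfies $q_i^\top Z_{t-}^+q_i\le K/2$, so it preserves $V''_t\prec(1+8t)I$. Hence $V_t\preceq2V_t'+2V_t''\preceq32I$. By the Sherman--Morrison formula, such an arrival increases $Z^+$ by at most
\[
\frac2KZ_{t-}^+q_iq_i^\top Z_{t-}^++(P_t-P_{t-}).
\]
By \eqref{qprop}, the mean rate of the first term is at most $8(Z^+)^2$. Between arrivals, $Z^+$ has derivative $-8(Z^+)^2$. Thus $Z^+_t-P_t$ is a matrix supermartingale that starts at $0$. There is no integrability issue, since $1+\|Z^+\|$ at most doubles at each arrival. Optional stopping gives
\begin{equation}\label{closeup}
\Prob(i\text{ is closed by the upper rule})\le\frac2K\,\E\|P_1q_i\|_2^2 .
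\end{equation}

A unit eigenvector $v$ that joins the range of $P$ at time $t$ is orthogonal to the ranges of all earlier $P_s$. Hence $v^\top V_1v\ge v^\top V_tv=v^\top V_t'v>6$. If $N$ is the number of eigenvalues of $V_1$ above $5$, we obtain
\[
6\rk P_1\le\tr P_1V_1\le5\rk P_1+32N .
\]
By thinning, $S$ can be embedded in a Poisson sample with intensities $2(K+\|q_i\|_2^2)\nu_i$. Lemma \ref{bulk}, with $v_i=q_i$ and $\mu_i=2\nu_i$, then bounds $\E N$ and gives
\begin{equation}\label{rankP}
\E\rk P_1\le C(\Lambda+\gamma)/K^2 .
\end{equation}

\emph{The lower rule.} We have $Q\Gamma Q\preceq Q/8$, so $Q\Sigma Q\succeq\frac78Q$. Write $Z=Z_t^-$. As long as \eqref{lowbar} is positive definite on the range of $Q$, the mean rate of change of $Z$ is
\[
\frac{Z^2}5-\sum_{i\ \rm closed}\lb_i(t)\frac{Zy_iy_i^\top Z}K-\sum_{i\ \rm open}\lb_i(t)\frac{Zy_iy_i^\top Z}{K+y_i^\top Zy_i}
\ \preceq\ \frac{Z^2}5-\frac{Z\Sigma Z}4\ \preceq\ 0 .
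\]
The jumps of $Z$ are negative semidefinite. Stopping when $\tr Z$ reaches a large level $L$, we see that this happens with probability at most $20n/L$. So almost surely \eqref{lowbar} stays positive definite on the range of $Q$ until time $1$. By Fatou's lemma, $Z^-$ is a nonnegative matrix supermartingale, with $Z^-_{1/2}=20Q$. The maximal inequality gives
\begin{equation}\label{closelow}
\Prob(i\text{ is closed by the lower rule})\le\frac{20}K\,\E\|Qy_i\|_2^2 .
\end{equation}

Put $U=W_1-W_{1/2}$. Positivity of \eqref{lowbar} at time $1$ gives $QUQ\succeq Q/20$. Since $a_i(1)\le2\nu_i$, we also have $0\preceq U\preceq34I$. For a unit vector $v$, with $v'=v-Qv$, we get $\|Qv\|_2^2\le40\,v^\top Uv+1360\|v'\|_2^2$. Therefore
\[
1\le40\,v^\top Uv+1361\|v'\|_2^2\le40\,v^\top Uv+10888\,v^\top(\Gamma+W_{1/2})v .
\]
This proves $\Gamma+W_1\succeq2c_0I$.

To bound the rank of $Q$, let $M^{(1)}=K^{-1}\sum_{i\in S_1}y_iy_i^\top-\Sigma/2$. Let $J$ be the sum of $y_iy_i^\top/K$ over the arrivals rejected by time $1/2$. Then $\Gamma+W_{1/2}\succeq I/2+M^{(1)}-J$. So $\rk Q$ is at most $8\tr J$ plus the number of eigenvalues of $M^{(1)}$ below $-1/4$. Only the upper rule acts before time $1/2$, so \eqref{closeup} gives $\E\tr J\le CK^{-1}\E\rk P_1$. Lemma \ref{bulk}, with $v_i=y_i$ and $\mu_i=\nu_i/2$, now yields
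\begin{equation}\label{rankQ}
\E\rk Q\le C(\Lambda+\gamma)/K^2 .
\end{equation}

\emph{The cost.} We have $\E a_i(1)\le2\nu_i\,\Prob(i\text{ is closed})$. From \eqref{closeup}--\eqref{rankQ}, we deduce that
\[
\E a_i(1)\le C\nu_i/K\quad\text{for each }i,\qquad\text{and}\qquad\sum_i\E a_i(1)\le C(\Lambda+\gamma)/K^3 .
\]
Since $y_i^\top\Gamma y_i\le2\delta+y_i^\top\Pi y_i$, the bound on $\Delta$ follows from \eqref{PiSigma}.
\end{proof}

\subsection{Rounding the weights and concluding}

It remains to turn the weights $a_i=a_i(1)$ into columns. We use the following form of the Kadison--Singer theorem, due to Kyng, Luh and Song \cite{KLS}: for any finite family of vectors $u_i$, there are signs such that
\begin{equation}\label{KS}
\Big\|\sum_i\pm u_iu_i^\top\Big\|\le4\,\Big\|\sum_i\|u_i\|_2^2\,u_iu_i^\top\Big\|^{1/2}.
\end{equation}
We claim that there are nonnegative multiples $a_i'$ of $1/K$ with
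\begin{equation}\label{round}
\Big\|\sum_i(a_i'-a_i)q_iq_i^\top\Big\|\le\frac{40}{\sqrt K},\qquad
\sum_ia_i'\,y_i^\top\Gamma y_i\le\sum_ia_i\,y_i^\top\Gamma y_i .
\end{equation}

We round one binary digit at a time, as in \cite{LSV}. Note that $\sum_ia_iq_iq_i^\top\preceq4I$. First round down to multiples of $2^{-j}$, with $j$ so large that the error is at most $K^{-1/2}$. While $2^j>K$, apply \eqref{KS} to those $q_i$ whose current weight is an odd multiple of $2^{-j}$. Change these weights by $\pm2^{-j}$ accordingly, and decrease $j$ by one. Reversing all the signs if necessary, we do not increase the second sum in \eqref{round}. As long as the accumulated error is at most $1$, this step adds an error of at most $4\sqrt{15}\,2^{-j/2}$. These errors sum to less than $39/\sqrt K$, which proves the claim.

Let $S'$ consist of the accepted arrivals together with $Ka_i'$ copies of each index $i$. Put $A=\sum_ia_iy_iy_i^\top$ and $A'=\sum_ia_i'y_iy_i^\top$, so that
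\[
I+M_{S'}=\Gamma+W_1+A'-A .
\]
By Lemma \ref{repair} and \eqref{round}, for large $K$ the spectrum of $M_{S'}$ lies in $[-1+c_0,40]$, and
\begin{equation}\label{norm}
\Big\|\sum_{i\in S'}x_ix_i^\top\Big\|\le40K .
\end{equation}
We now estimate the two random terms in $\Phi(S')$.

The expected number of rejected arrivals of $i$ is $K\E a_i$. Since $y_i^\top\Gamma y_i\ge\delta$, the expected number of deletions and insertions leading from $S$ to $S'$ is at most $2K\Delta/\delta$. By \eqref{DF} and Lemma \ref{gain},
\begin{equation}\label{term1}
\delta\,\E F(S')\ge c\delta\Lambda/K-C\Delta .
\end{equation}

Next, write $M_{S'}=L+D+(A'-A)$. Here $L$ is the sum of $y_iy_i^\top/K$ over the accepted arrivals, minus its compensator, and
\[
D=\sum_i\nu_i\Big[\Big(1+\frac{\|y_i\|_2^2}K\Big)\Big(1+\frac{h_i}2\Big)-1\Big]y_iy_i^\top .
\]
We have $\E L=0$ and $\E L^2\preceq4\Sigma/K$. For large $K$ the brackets are at most $c_0$ in absolute value. Since $\|\Sigma\|\le1$, this gives $D\succeq-c_0\Sigma$ and $D^2\preceq c_0^2\Sigma$. Finally, $\|A\|,\|A'\|\le3$, so $(A'-A)^2\preceq6(A+A')$, while $\E\tr\Pi A$ and $\E\tr\Pi A'$ are at most $\Delta$.

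Now $g(t)\ge t-t^2/c_0$ for $t\ge-1+c_0$, and $M_{S'}^2\preceq3(L^2+D^2+(A'-A)^2)$. Using \eqref{PiSigma}, we obtain
\begin{equation}\label{term2}
\E\tr\Pi g(M_{S'})\ge-(8c_0+C/K)\gamma-C\Delta .
\end{equation}
Combining \eqref{term1}, \eqref{term2} and Lemma \ref{repair} gives
\[
\E\Phi(S')\ge\e^2d+\Big(1-16c_0-\frac CK\Big)\gamma+\Big(\frac cK-\frac C{K^3}\Big)\delta\Lambda .
\]

Fix $K$ to be a sufficiently large absolute constant. Then some outcome satisfies \eqref{norm}, the hypothesis of Lemma \ref{reduce}, and
\[
\Phi(S')\ge\e^2d+c'\delta(\Lambda+2\gamma)
\]
with an absolute constant $c'>0$. Lemma \ref{reduce} provides $T\subset S'$ with $s_{\min}(\wdt X_T)\ge1-\e$. Its size satisfies \eqref{bonus} by \eqref{Lx}, and \eqref{norm} gives $s_{\max}(\wdt X_T)\le C_0:=\sqrt{40K}$. Theorem \ref{main} is proved. \qed

\section{Proof of Theorem \ref{greedy}}\label{secgreedy}

We combine the averaging step of \cite{CD} with a moving barrier as in \cite{BSS}. Put
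\[
\sigma=\frac{1+\eta}d,\qquad H=2R\sigma,\qquad u_r=\sqrt H\Big(1+\frac\sigma H\Big)^r,
\]
so that $u_R\le\sqrt{eH}\le\eta$. Let $Y_r$ consist of the first $r$ selected columns of $\wdt X$, and set
\[
A_r=Y_r^\top Y_r-I,\qquad\psi_r(u)=\sigma\tr\big[(u-A_r)^{-1}+(u+A_r)^{-1}\big].
\]
Given $Y_r$, write $u=u_{r+1}$. For a column $x$ of $\wdt X$, put $w=Y_r^\top x$ and
\[
a_\pm=w^\top(u\mp A_r)^{-1}w,\qquad b_\pm=w^\top(u\mp A_r)^{-2}w,\qquad a=a_++a_-,\qquad b=b_++b_- .
\]
The rule is: \emph{among the columns with $a<u$, append one that minimizes $(1+b)/(u-a)$.}

We prove by induction that, for $r\le R$,
\[
\|A_r\|<u_r\qquad\text{and}\qquad\psi_r(u_r)\le u_r-H/u_r .
\]
This holds for $r=0$, where the matrix is empty. Assume it for some $r<R$, and average over $x=x_i$ with the probabilities $\pi_i/d$. Then $\E ww^\top\preceq Y_r^\top Y_r/d\preceq\sigma I$. Hence
\[
\E b\le\zeta:=-\psi_r'(u),\qquad\E(u-a)\ge u-\psi_r(u)\ge H/u_r .
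\]
So some column satisfies $1+b\le(1+\zeta)(u_r/H)(u-a)$. In particular the rule is well defined, and the chosen column satisfies the same inequality.

For this column the Schur complements $u-a_\pm$ are positive, so $\|A_{r+1}\|<u$. By convexity, $(u-a_+)^{-1}+(u-a_-)^{-1}\le u^{-1}+(u-a)^{-1}$. Block inversion then gives
\[
\psi_{r+1}(u)=\psi_r(u)+\sigma\sum_\pm\frac{1+b_\pm}{u-a_\pm}
\le\psi_r(u)+\frac\sigma u+(1+\zeta)\frac{\sigma u_r}H .
\]
We have $\sigma u_r/H=u-u_r$, and convexity of $\psi_r$ gives $\psi_r(u)\le\psi_r(u_r)-(u-u_r)\zeta$. Therefore
\[
\psi_{r+1}(u)\le u-\frac H{u_r}+\frac\sigma u=u-\frac Hu ,
\]
which completes the induction. Since $\|A_R\|<\eta\le1$, the selected columns are linearly independent, hence distinct. \qed

\section{Two examples and an open question}\label{secex}

\emph{Gaussian matrices.} The following standard example shows that our bounds are sharp. Let $p=n^2$, and let $X$ have independent $N(0,1/n)$ entries. With probability tending to one, all columns have norm $1+o(1)$ and $d=(1-o(1))n$.

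Fix $\theta\in(0,1)$ and a bounded $1$-Lipschitz function $\varphi$. For $|T|=\lceil\theta n\rceil$, the sum of $\varphi$ over the singular values of $X_T$, divided by $n$, is a $(1/n)$-Lipschitz function of the underlying standard Gaussian variables. It therefore deviates from its mean by more than $t$ with probability at most $2e^{-t^2n^2/2}$; compare \cite{GZ}. There are at most $n^{2n}$ such sets $T$. So, with probability tending to one, all of them obey the Marchenko--Pastur law at once, and satisfy
\[
s_{\min}(\wdt X_T)\le1-\sqrt\theta+o(1),\qquad s_{\max}(\wdt X_T)\ge1+\sqrt\theta-o(1).
\]
Larger sets satisfy the same inequalities, by interlacing. Hence $m(\alpha,\beta)\le\min(1-\alpha,\beta-1)^2$.

Letting $\theta$ increase to $1-\delta$, we also see that no condition number below $1/(1-\sqrt{1-\delta})\ge1/\delta$ can be guaranteed for $(1-\delta)d$ columns. Together with Theorem \ref{main}, applied with $\e=1-\alpha$ and with $\e=\sqrt{1-\delta}$, this proves Corollary \ref{cor}.

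\smallskip
\emph{Contact points.} Suppose that the Euclidean ball is the ellipsoid of maximal volume in a convex body in $\R^n$. John's theorem gives contact points $x_i$ and weights $\pi_i>0$ with $\sum_i\pi_ix_ix_i^\top=I$. The matrix with columns $\sqrt{\pi_i}\,x_i$ has $d=n$. By Theorem \ref{main}, there is a set $T$ of at least $\e^2n$ contact points such that
\[
(1-\e)\|a\|_2\le\Big\|\sum_{i\in T}a_ix_i\Big\|_2\le C_0\|a\|_2\qquad\text{for all }a\in\R^T .
\]
In \cite{V,Y}, the upper constant tends to infinity as $\e\to1$.

\smallskip
\emph{Open question.} Is $m(1-\e,1+\e)=\e^2$ for all $\e\in(0,1)$? Equivalently, can $C_0$ be replaced by $1+\e$ in the first assertion of Theorem \ref{main}? This would make Gaussian matrices extremal for every interval. Our argument needs a large oversampling factor $K$, and does not reach this case.

\end{document}
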